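# Mamba Learns to Lengthen Its Memory: Polynomial Sample Complexity and Tight Training Time on Locality-Structured Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient descent (GD) for a one-layer Mamba block followed by a two-layer MLP, on data whose label depends on which of two token pairs is closer together. The existing guarantee, due to Shandirasegaran et al. (2026), requires order $4^a$ samples and $2^a$ iterations when the closer pair has gap $a$. We keep their architecture and zero gate initialization, and show that both exponential factors can be avoided for sequences with distinct filler tokens and small noise. If every feature occurs equally often in the two training classes, polynomially many samples suffice for any gap. If short gaps have inverse-polynomial probability, both the sample size and the training time are polynomial, whereas a frozen gate needs exponential time to attain the same margin. For a fixed gap, we determine the training time up to constant factors. In each case the trained model classifies every admissible sequence correctly, including sequences whose gap is longer than any seen in training.

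## 1 Introduction

Mamba (Gu & Dao, 2023) processes a sequence through a recurrence whose forgetting rate depends on the current token. Its gate can preserve information over long distances, but this behavior has to be learned. At zero initialization, every token erases half of the state. A dependency across $a$ tokens then produces a signal of order $2^{-a}$.

Shandirasegaran et al. (2026), abbreviated SLZWZ below, analyze the training of a simplified Mamba block in two data regimes. We consider their locality-structured regime, in which the label depends only on token order. For sequence length $L$, dimension $d$, step size $\eta$ and gap $a$, their Theorem 2 asserts zero population hinge loss under

$$m\gtrsim d^2,\qquad N\gtrsim \frac{L^2d\,4^a}{\eta^2},\qquad T=\Theta\Big(\frac{L^2\,2^a}{\eta}\Big).\tag{1}$$

Here $m$ is the width, $N$ the sample size and $T$ the number of iterations. These bounds are set by the signal at initialization, although training changes that signal. Two questions follow.

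- *Does GD need exponentially many samples to learn a long gap?*
- *When does learning the gate make the training time polynomial?*

**Contributions of this paper.** We answer both questions for discrete, finite-sample GD, with the gate and the MLP trained together at the same step size.

**First,** we remove the factor $4^a$ from the sample complexity when the two training classes have matching feature counts. For i.i.d. samples, we reduce its coefficient by a polynomial factor.

**Second,** we allow a random gap and show that the cost of learning is governed by $\mathbb E[2^{-a}]$. Short examples teach the gate to retain information, and the gate then handles long examples. This gives polynomial bounds without any curriculum schedule.

**Third,** for a fixed gap and $D\lesssim L^2$ filler features, we prove matching upper and lower bounds $\eta T=\Theta(L\sqrt D\,2^a/a+L^2)$. Width $O(\log(1/\delta))$ suffices for confidence $1-\delta$, unless the two pairs usually interleave.

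Our hypotheses on fillers, noise and step size are more specific than those stated by SLZWZ. Remark 4 lists the differences.

### 1.1 Related Work

**Theory of Mamba.** SLZWZ is the closest work. We take from it the model, the task, the lucky-neuron decomposition and the insight that training suppresses filler gates. Li et al. (2025) and Jiang et al. (2025) analyze Mamba training for in-context learning. Honarpisheh et al. (2025) give uniform generalization bounds that do not address optimization.

**Learning long dependencies.** Slow learning of distant dependencies is a classical problem (Bengio et al., 1994; Li et al., 2020). Tallec & Ollivier (2018) address it by changing the gate initialization. Tong et al. (2026) study retrieval with one input-independent decay parameter. Under reduced leading-order dynamics, they find an escape time $\Theta(1/(\alpha_0\log(1/\alpha_0)))$, where $\alpha_0$ is the initial retention. Our factor $2^a/a$ has the same form, and we prove it for the full dynamics of an input-dependent gate.

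**Easy and hard examples.** Fan et al. (2026) hypothesize that short dependencies train gates which then solve long dependencies, and they support this with experiments. Our second contribution proves their mechanism in the present model. Easy examples are also known to help provably for parities (Abbe et al., 2023) and for Transformers (Wang et al., 2025; Ran-Milo et al., 2026).

## 2 Preliminaries

Let $\mathbf X=[\mathbf x_1,\dots,\mathbf x_L]\in\mathbb R^{d\times L}$, and let $\sigma$ be the logistic function. As in the analysis of SLZWZ, the input and output projections are fixed at the identity. With gating vector $\mathbf w\in\mathbb R^d$, the Mamba output at position $l$ is

$$\mathbf y_l=\sum_{s\le l}\sigma(\mathbf w^\top\mathbf x_s)\prod_{j=s+1}^{l}\big(1-\sigma(\mathbf w^\top\mathbf x_j)\big)\,(\mathbf x_s^\top\mathbf x_l)\,\mathbf x_s.\tag{2}$$

## 3 Problem Formulation

With $\phi$ the ReLU and $\mathbf W_i$ the $i$-th row of $\mathbf W\in\mathbb R^{m\times d}$, the classifier is

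$$F(\mathbf X)=\frac1L\sum_{l=1}^L\sum_{i=1}^m v_i\,\phi(\mathbf W_i\mathbf y_l).$$

**Model Training.** The $v_i$ are independent, uniform on $\{\pm m^{-1/2}\}$, and fixed. We initialize $\mathbf w=0$ and draw the entries of $\mathbf W$ independently from $\mathcal N(0,c_0^2)$. Write $\hat{\mathbb E}$ for the average over $N$ training examples $(\mathbf X,z)$ with $z\in\{\pm1\}$. We run full-batch GD on $(\mathbf W,\mathbf w)$ with step size $\eta$ and loss $\hat{\mathbb E}\max\{0,H-zF(\mathbf X)\}$.

Training stops at the first iteration $T$ at which some training example has margin $zF\ge H$. The choice $H=1$ is the loss of SLZWZ. For every $H$, the updates before $T$ are those used in their appendix, which treats all examples as active.

**Generalization.** The population risk is $f=\mathbb E\max\{0,1-zF(\mathbf X)\}$.

## 4 Theoretical Results

### 4.1 Key Takeaways and Insights of the Findings

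Table 1 compares the bounds at a common step size and $H\in[1,3]$. Logarithms are omitted from $N$. The factor $\Lambda$, defined below, is either $1$ or $O(L^{5/4})$.

*Table 1: Sample complexity and training time.*

| Setting | $N$ | $\eta T$ |
|---|---|---|
| SLZWZ, gap $a$ | $L^2d\,4^a/\eta^2$ | $L^22^a$ |
| Gap $a$, i.i.d. sample | $a^2DL^4+(L/a+\Lambda^2)4^a$ | $\Theta(L\sqrt D\,2^a/a+L^2)$ |
| Gap $a$, matched sample | $a^2DL^4$ | $\Theta(L\sqrt D\,2^a/a+L^2)$ |
| Gap uniform on $\{1,\dots,A\}$, i.i.d. sample | $A^3DL^4$ | $O(AL^2)$ |
| Gaps up to $A$, frozen gate | any | $\Omega(L^24^A)$ |

**(T1) The exponential sample term comes from feature counts.** Fluctuations in the counts do not shrink with the gap, so they compete with a signal of size $2^{-a}$. Fluctuations in the ordering shrink together with that signal.

**(T2) The gate selects a memory length.** Training places it between the near gap and the far gap.

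**(T3) Short gaps set the training time.** After they have lengthened the memory, all near pairs produce a signal of constant strength.

### 4.2 Data Model

Fix orthonormal vectors $\mathbf o_+,\mathbf o_-,\mathbf o_1,\dots,\mathbf o_D\in\mathbb R^d$ with $D\ge L-4$. The last $D$ vectors are the fillers. An example is generated as follows.

1. Draw $z$ uniformly from $\{\pm1\}$.
2. Independently draw a *layout*: two positions for the relevant feature $\mathbf o_z$ and two for the confusion feature $\mathbf o_{-z}$.
3. Fill the other positions with fillers drawn uniformly without replacement.
4. Perturb each token by an arbitrary, possibly adversarial, vector of norm at most $\tau$.

Let $a$ and $b$ count the fillers between the relevant pair and between the confusion pair, respectively. The law of the layout is arbitrary, subject to

$$1\le A_0\le a\le A,\qquad B\le b\le 2B,\qquad A<B.$$

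Let $r$ count the confusion tokens between the relevant pair. Since $a<b$, we have $r\in\{0,1\}$. A layout with $r=1$ is *crossed*.

A training sample is either *i.i.d.* or *matched*. A matched sample has $N/2$ i.i.d. draws from each class, with the classes coupled so that every feature has the same total count in both. When $D=L-4$, matching only requires equal class sizes.

A labeled test sequence is *admissible* if it has the above form with $0\le a\le A$, $b\ge B$ and noise at most $\tau$. Its fillers are arbitrary and may repeat.

### 4.3 Formal Theoretical Results

Define

$$\Gamma=\mathbb E[2^{-a}],\quad \kappa=\frac{2^{-A_0}}{\Gamma},\quad R=\frac A{A_0},\quad U=HL,\quad t_*=\frac{L\sqrt{DR}}{A_0\Gamma}+LU.$$

Set $\Lambda=1$ if $\mathbb P(r=1\mid a)\le1/2$ almost surely, and $\Lambda=U^{5/4}$ otherwise. Fix $\epsilon,\delta\in(0,1/6]$. The constant $C_\epsilon$ below is sufficiently large and depends only on $\epsilon$, and $c_\epsilon=1/C_\epsilon$. We assume:

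- **(A1)** $B\ge C_\epsilon A\log_2(2R)$, $\ H\ge1$, and $C_\epsilon DR\le U^2\le16D^2$.
- **(A2)** $m\ge C_\epsilon\Lambda^2\log(1/\delta)$ and $\eta\le c_\epsilon\min\{1/(HA^2),\,L/\Lambda\}$.
- **(A3)** $0<c_0\le c_\epsilon U^{-2}(md\log(m/\delta))^{-1/2}$ and $\tau\le c_\epsilon c_0\delta\,\Gamma\,m^{-1/2}U^{-10}$.
- **(A4)** With $\ell=\log(N/\delta)$,
$$N\ge C_\epsilon\,\ell\Big[\kappa A^2DU^4+\frac{LR^2/A_0+\Lambda^2}{\Gamma^2}\Big].$$
For a matched sample, the second term is omitted.

The first condition in (A1) implies $C_\epsilon R\le L$. Hence a valid $H$ exists for every $D$, and every $H\in[1,3]$ is valid when $D=L-4$.

We begin with the gate that training produces.

**Lemma 4.1 (Learned memory length).** *Under (A1)–(A4), with probability at least $1-\delta$, the gate at iteration $T$ satisfies*

$$\tfrac13-\epsilon\le\sigma(\mathbf w^\top\mathbf o_\pm)\le\tfrac12+\epsilon,\qquad \frac1{\epsilon B}\le\sigma(\mathbf w^\top\mathbf o_j)\le\frac\epsilon A\quad(1\le j\le D).$$

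**Remark 1:** The state keeps a fraction at least $1-\epsilon$ across $A$ fillers, and at most $e^{-1/\epsilon}$ across $B$ fillers. SLZWZ bound filler gates only from above. The lower bound matters too, since fully closed filler gates cannot measure distance.

**Theorem 1 (Generalization for locality-structured data).** *Under (A1)–(A4), the following hold with probability at least $1-\delta$, for absolute constants $C,c>0$.*

1. *The stopping time satisfies $T\le Ct_*/\eta$. If $A_0=A$, then also $T\ge ct_*/\eta$.*
2. *At iteration $T$, every admissible sequence satisfies*
$$zF(\mathbf X)\ge(\tfrac12-\epsilon)H.$$
*The bound improves to $(1-\epsilon)H$ if the sequence is uncrossed or if all training layouts are crossed.*

*In particular, the classification error is zero, and $f=0$ for $H\ge3$. For $H=1$, we have $f\le\epsilon$ whenever $r$ is constant under the data distribution.*

**Remark 2:** For a fixed gap, $\kappa=R=1$ and $\Gamma=2^{-a}$. For a uniform gap, $\Gamma\ge1/(2A)$ and $\kappa\le A$. These substitutions give Table 1. More generally, $\mathbb P(a\le\log_2L)\ge1/L$ implies $\Gamma\ge L^{-2}$, and then all requirements are polynomial.

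The bound $A$ need not be attained in training. Take $D=L-4$, $B\asymp L$ and training gaps all equal to one. After $O(L^2/\eta)$ iterations, the model is correct for all gaps up to order $L/\log L$.

The next statement shows that this speed is due to the gate.

**Proposition 4.2 (Frozen gate).** *Let $\tau=0$, $\eta\le1$, $H\ge1$ and $\|\mathbf W^{(0)}\|_F\le1$. Keep $\mathbf w=0$ and train $\mathbf W$ by GD on any sample, with no stopping rule. If all admissible sequences have margin at least $H/4$ at iteration $t$, then $t\ge HL^24^a/(3\eta)$ for every admissible gap $a$.*

**Remark 3:** For attaining a constant margin, gate training therefore replaces $4^a$ by $2^a$ when the gap is fixed. It replaces $4^A$ by a polynomial when short gaps are present.

**Remark 4:** Theorem 1 does not cover every case allowed by the wording of SLZWZ.

- They leave the filler law unspecified and use that filler contributions cancel between classes. We require distinct training fillers, which makes the cancellation exact in expectation for every gate.
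- They state $\tau<O(1/d)$. Our tolerance is smaller and proportional to $\Gamma$. Their proof also compares an additive $O(\tau)$ error with a signal proportional to $2^{-a}$.
- We restrict $\eta$ and $c_0$, and (A1) quantifies their condition $a\ll b$.
- For $a=O(\log L)$, our sample bound can exceed (1). For crossed layouts, which their appendix computes with, our width bound can exceed $d^2$.

### 4.4 Technical Novelty and Challenges

**Differences with Existing Works.** SLZWZ bound progress by its initial rate. We follow the signal as it grows from $\Gamma$ to a constant, and measure the ordering errors relative to its current size.

**Technical Challenges.** The $D$ filler gates move far from initialization and must remain comparable. We find a coordinate in which they all have nearly the same velocity. The idea resembles the conservation laws used for homogeneous networks (Du et al., 2018). In addition, the two discriminative features compete, because an imbalance in their readouts and an imbalance in their gates reinforce each other. We bound the gain of this feedback explicitly, which produces $\Lambda$.

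## 5 Conclusion

Under our assumptions, GD finds a suitable memory length from zero gate initialization. Matching feature counts removes the exponential sample cost, and short examples remove the exponential time cost. We have not optimized the polynomial exponents. Repeated training fillers, larger noise and the dynamics after $T$ remain open. Our results do not concern majority-voting data.

## A Notations and Proof Sketch

### A.1 Notations

The constants $C,c$ and those in $O(\cdot)$ and $\asymp$ are absolute. We take $\epsilon$ below a small absolute constant and prove the conclusions with $O(\epsilon)$ in place of $\epsilon$. Rescaling $\epsilon$ gives the stated results. We write $\Delta$ for the increment over one iteration.

**Noiseless outputs.** For a feature $k$, put

$$w_k=\mathbf w^\top\mathbf o_k,\quad \sigma_k=\sigma(w_k),\quad q_k=1-\sigma_k,\quad \mathbf V_i=\sqrt m\,\mathbf W_i,\quad V_{ik}=\mathbf V_i\mathbf o_k.$$

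Without noise, a position carrying $\mathbf o_k$ has $\mathbf y_l=c_l\mathbf o_k$. Here $\sigma_k\le c_l\le1$, because the gate weights in (2) sum to at most one. The noiseless output is therefore

$$F^0=\sum_k\psi_kM_k,\qquad \psi_k=\frac1m\sum_i\operatorname{sgn}(v_i)\phi(V_{ik}),\qquad M_k=\frac1L\sum_{l\text{ carrying }\mathbf o_k}c_l.$$

Let $I$ and $I'$ be the fillers inside the relevant and confusion pairs. Let $\Pi$ and $\Pi'$ be the products of $q_j$ over them. Let $r'\le2$ count the relevant tokens inside the confusion pair. Then

$$LM_z=\sigma_z(2+q_zq_{-z}^{\,r}\Pi),\qquad LM_{-z}=\sigma_{-z}(2+q_{-z}q_z^{\,r'}\Pi').\tag{3}$$

On training sequences, $LM_j=\sigma_jn_j$, where $n_j\in\{0,1\}$ indicates the presence of filler $j$.

**Lucky neurons.** Neuron $i$ is lucky for $\pm$ if $\pm v_i>0$ and $V^{(0)}_{i\pm}>0$. Let $\rho_\pm$ be the fractions of such neurons. Define

$$G_\pm=\pm\hat{\mathbb E}[zM_\pm],\qquad u_\pm(t)=\rho_\pm\eta\sum_{t'<t}G_\pm(t'),\qquad u=\frac{u_++u_-}2,\qquad \omega=\frac{u_+-u_-}{2u},$$

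with $\omega_0=0$. With the expectation taken at the current gate, put

$$S=\mathbb E\Pi,\qquad p=\frac{\mathbb E[r\Pi]}S,\qquad g=\frac S{2L},\qquad \alpha=\eta gu.$$

Given the layout, the mean of $\Pi$ depends only on $a$. Hence $p\le1/2$ when $\Lambda=1$.

**Gate coordinates.** Let $h(w)=2w+2\sinh w$, so that $h'=1/\sigma'$. Put

$$\mu_j=-h(w_j),\qquad \theta=h(w_+)-h(w_-).$$

For $\mu_j\ge-1/2$, direct calculation gives

$$\sigma_j\asymp\frac1{1+\mu_j},\qquad \frac{dq_j}{d\mu_j}=\sigma'(w_j)^2,\qquad \frac{d\log q_j}{d\mu_j}=\sigma_j\sigma'(w_j)\in(0,1).\tag{4}$$

**Barrier principle.** Suppose $\Delta x_t=f_t+e_t$, where $|f_t|\le\delta_1$, $\sum_t|e_t|\le\delta_2$, and $f_t\le0$ whenever $x_t>M$. Considering the last time with $x_t\le M$ shows that $x_t\le\max(x_0,M)+\delta_1+\delta_2$. The mirror statement gives lower barriers.

### A.2 Proof Sketch

Until $T$, GD coincides with gradient ascent on $\hat{\mathbb E}[zF]$. We analyze this ascent until the first iteration $T_1$ with $u\ge9U$, and show afterwards that $T\le T_1$. The induction hypothesis $\mathcal H(t)$ states that, at every iteration $t'\le t$:

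- **(I1)** $\sigma_\pm\in[\frac13-\epsilon,\frac12+\epsilon]$ and $|\theta|,|\omega|\le\epsilon^2$.
- **(I2)** $-\epsilon/A\le\mu_j\le\epsilon^2B$ and $|\mu_j-\mu_k|\le\epsilon/A$ for all fillers $j,k$.
- **(I3)** $\eta t'\le t_*/\epsilon$, $\ \max_i\|\mathbf V_i\|\le100U$, and $\|\mathbf w\|\le U^2$.

Write $q=\max_jq_j$ and $q_{\min}=\min_jq_j$, both over fillers. By (4), condition (I2) places the filler gates in

$$\mathcal Q=\big\{(q_j)\in[\tfrac13,1]^D:\ q_{\min}^A\ge\tfrac12\max(q,\tfrac12)^A\big\}.$$

It also gives $\sigma_j\asymp\sigma_k$ and $\sigma_j\ge c/(\epsilon^2B)$. Consequently,

$$S\ge\Gamma/2,\qquad \mathbb E[q_{\min}^a]\ge S/2,\qquad q^{B/2}\le\min\{\epsilon^3,2S\}.\tag{5}$$

The growth of $u$ serves as a clock. We show that $\mu_j$ grows at least like $A_0u^2/D$ until it exceeds $A$ by a large factor. We then convert back to iterations using $\Delta u\asymp\eta S/L$.

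## B Locality-Structured Data

### B.1 Useful Lemmas

Set $\bar t=2t_*/\epsilon$, $\ \bar z=\hat{\mathbb E}z$, $\ \beta=\max_j|\hat{\mathbb E}[zn_j]|$, and

$$\nu=C\sqrt{\kappa D\ell/N},\qquad \zeta=\max_i\|\mathbf V_i^{(0)}\|+\eta/L,\qquad \zeta_0=\frac{c_0\delta}{10\sqrt m},$$
$$\nu_*=\nu+\zeta+|\bar z|/\Gamma+|\rho_+-\tfrac14|+|\rho_--\tfrac14|.$$

**Lemma B.1 (Concentration).** *With probability at least $1-\delta$, we have $\min_{i,\pm}|V^{(0)}_{i\pm}|\ge\zeta_0$ and*

$$\max\{AU^2\nu,\ AU\zeta,\ \Lambda\nu_*,\ \sqrt A\,\bar t\beta/L,\ \eta HA^2\}\le\epsilon^3.\tag{6}$$

*Moreover, $|\hat{\mathbb E}Y-\mathbb EY|\le\nu S$ uniformly on $\mathcal Q$, for every $Y$ of the form*

$$\mathbf 1\{z=z_0,r=r_0\}\,\Pi\qquad\text{or}\qquad \mathbf 1\{z=z_0,r=r_0,j\in I\}\,\Pi,$$

*and for the same variables with $(r',I',\Pi')$ in place of $(r,I,\Pi)$.*

We work on this event. The next three lemmas assume $t<T_1$ and $\mathcal H(t)$. Their update formulas hold through iteration $t$, and their bounds on the state hold through iteration $t+1$.

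Define the polynomial

$$Q(s,s')=\frac{s(1-s)}S\,\mathbb E\big[(1-s')^r\Pi-(1-s')^{r'}\Pi'\big].$$

By (5), its coefficients differ from those of $s(1-s)(1-ps')$ by $O(\epsilon^3)$. Put

$$\Psi(s,s',\omega)=(1+\omega)\,\partial_1Q(s,s')+(1-\omega)\,\partial_2Q(s',s).$$

Let $P_n^{(j)}$ be the mean of $\prod q_k$ over all $n$-subsets of fillers avoiding $j$. Define $P_n^{(jk)}$ in the same way, avoiding both $j$ and $k$. Finally, put

$$\Phi_i=u_+\sigma_+q_+q_-^i+u_-\sigma_-q_-q_+^i,\qquad \lambda_j=\frac\eta{2LD}\,\mathbb E\big[\Phi_r\,aP^{(j)}_{a-1}-\Phi_{r'}\,bP^{(j)}_{b-1}\big].\tag{7}$$

By (I1), $\Phi_i\asymp u$ for $i\in\{0,1,2\}$.

**Lemma B.2 (Reduced dynamics).** *We have $\psi_\pm=\pm u_\pm+O(\zeta)$, $\ |\psi_j|\le C\epsilon^3/\sqrt A$ and $\max_i\|\mathbf V_i\|\le100U$. The part of $\mathbf w$ orthogonal to all features has norm at most one. The updates are*

$$\Delta u_\pm=\eta g\rho_\pm\,[Q(\sigma_\pm,\sigma_\mp)+O(\nu_*)],\tag{8}$$
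$$\Delta w_\pm=\alpha\,\sigma'(w_\pm)\,\Psi(\sigma_\pm,\sigma_\mp,\pm\omega)+O(\nu_*\alpha+\zeta\eta g),\tag{9}$$
$$\Delta w_j=-(\lambda_j+e_j)\,\sigma'(w_j),\qquad \sum_{t'\le t}\max_j|e_j(t')|\le C\epsilon^3/A.\tag{10}$$

*Also $\Delta u\asymp\eta g$, $\ \Delta u\le\eta/L$, $\ \alpha\le C\eta H$, and for $n\le t+1$,*

$$cu_n^2-C\eta H\le\sum_{t'<n}\alpha_{t'}\le Cu_n^2.\tag{11}$$

*Whenever (I3) holds, $|F-F^0|\le\zeta$ on all admissible sequences.*

**Lemma B.3 (Discriminative gates).** *Condition (I1) holds at iteration $t+1$.*

**Lemma B.4 (Filler gates).** *Condition (I2) holds at iteration $t+1$, and*

$$\min\Big\{\frac{cA_0u^2}D,\frac A{2\epsilon}\Big\}-\frac{C\epsilon^3}A\ \le\ \mu_j\ \le\ \frac{CAu^2}D+\frac{C\epsilon^3}A.\tag{12}$$

### B.2 Proof of Convergence

*Proof of Theorem 1 and Lemma 4.1.*

**(S1) Induction and upper bound on time.** The hypothesis $\mathcal H(0)$ holds at initialization. Assume $\mathcal H(t)$ with $t<T_1$. Lemmas B.2–B.4 give (I1), (I2) and the bound on $\mathbf V_i$ at $t+1$. They also give $\|\mathbf w\|\le\sqrt D\log L+3\le U^2$. It remains to bound the elapsed time.

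For $\mu_j\ge0$, (4) gives $\log(2q_j)\ge c\min(\mu_j,1)$. Combine this with $S\ge\mathbb E[2^{-a}(2q_{\min})^a]$ and (12) to get

$$S\ge c\Gamma\exp\big(c\min\{A_0^2u^2/D,\ A_0\}\big).$$

This also holds if some $\mu_j<0$, because (12) then forces $A_0^2u^2/D\le C$, and $S\ge\Gamma/2$. For $u\ge C\sqrt{DR}$, (12) gives $\mu_j\ge A$ and hence $S\ge c$. Thus $1/S\le\Xi(u)$ for the nonincreasing function

$$\Xi(u)=C+\frac C\Gamma\big(e^{-cA_0^2u^2/D}+e^{-cA_0}\big)\mathbf 1\{u\le C\sqrt{DR}\}.$$

Since $\eta\asymp L\Delta u/S$ and $\Delta u\le\eta/L$,

$$\eta(t+1)\le CL\sum_{t'\le t}\Xi(u_{t'})\Delta u_{t'}\le C\eta\,\Xi(0)+CL\int_0^{10U}\Xi(u)\,du\le Ct_*.$$

This is at most $t_*/\epsilon$, which proves $\mathcal H(t+1)$. Hence $T_1\le Ct_*/\eta$, and $\mathcal H(T_1)$ holds.

**(S2) Generalization.** Fix an admissible sequence and an iteration at most $T_1$. By (5), $\Pi'\le q^B\le\epsilon^3$. Since $\sum_kM_k\le1$, the fillers contribute $O(\epsilon^3)$ to $F^0$, even when they repeat. Equation (3), condition (I1) and Lemma B.2 give

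$$zF=\frac uL\big[\sigma_+(1-\sigma_+)^{1+r}\,\Pi+O(\epsilon^2)\big]+O(\epsilon^3).\tag{13}$$

If $u\le U$, every margin is at most $(\frac14+O(\epsilon))H<H$.

If $u\ge U$, then (A1) and (12) give $\mu_j\ge A/(3\epsilon)$. Thus $\sigma_j\le C\epsilon/A$ and $\Pi\ge1-O(\epsilon)$. Since $s(1-s)^2\ge1/8$ on $[\frac13,\frac12]$, every margin exceeds $H$ at $T_1$. Therefore $T\le T_1$ and $u_T\ge U$. Together with (I1) and (I2), this proves Lemma 4.1.

At $T$, (13) reads

$$zF=\frac uL\sigma_+(1-\sigma_+)^{1+r}+O(\epsilon H).$$

Some training example has margin at least $H$. The leading term of a test sequence is at least that of this example, unless the test sequence is crossed and the example is not. In that case it is smaller by the factor $1-\sigma_+\ge\frac12-\epsilon$. This proves part 2.

**(S3) Lower bound on time.** From $u_T\ge U$ and $\Delta u\le\eta/L$, we get $\eta T\ge LU$. Now let $A_0=A$. While $u\le\sqrt D/A$, (12) gives $\mu_j\le C/A$. By (4), $S\le C\Gamma$, and so $\Delta u\le C\eta\Gamma/L$. Since $u_T\ge U\ge\sqrt D$, it follows that $\eta T\ge cL\sqrt D/(A\Gamma)$. The two bounds give $\eta T\ge ct_*$. ∎

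*Proof of Proposition 4.2.* We use the perceptron norm estimate, as in Brutzkus et al. (2018). Homogeneity gives $\langle\nabla_{\mathbf W}F,\mathbf W\rangle=F$, and $\|\nabla_{\mathbf W}F\|_F\le1$. Only examples with $zF\le H$ contribute to an update. Each step therefore increases $\|\mathbf W\|_F^2$ by at most $2\eta H+\eta^2$, so $\|\mathbf W^{(t)}\|_F^2\le1+3\eta Ht$.

Take two admissible sequences with opposite labels and the same layout and fillers. At $\mathbf w=0$ their filler terms agree. By (3), their margins sum to

$$\frac{(\psi_+-\psi_-)(2^{-a-r}-2^{-b-r'})}{4L}\le\frac{\sqrt2\,\|\mathbf W\|_F\,2^{-a}}{4L}.$$

This sum is at least $H/2$. Thus $1+3\eta Ht\ge2H^2L^24^a$, which gives the claim. ∎

## C Proof of Lemmas in Appendix B

### C.1 Proof of Lemma B.1

We use Bernstein's inequality in the following form. For independent variables bounded by $M$ with variances at most $v$, their mean deviates from its expectation by at most $C(\sqrt{vx/N}+Mx/N)$ with probability at least $1-2e^{-x}$.

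On $\mathcal Q$,

$$S\ge\tfrac12\mathbb E\max(q,\tfrac12)^a\ge\frac{q^{A_0}}{2\kappa},\qquad \mathbb E\Pi'\le q^A\le2S.$$

Each $Y/S$ therefore lies in $[0,2\kappa]$, has mean at most $2$, and has variance at most $4\kappa$. It is supported on one class, so Bernstein's inequality applies to both sampling schemes.

There are $O(D)$ such variables. Choose a $1/(LN)$-net of $\mathcal Q$ in the maximum norm, of size at most $(2LN)^D$, and take $x=CD\ell$. A union bound gives deviations at most $C\sqrt{\kappa D\ell/N}$ on the net. The functions $\log\Pi$, $\log\Pi'$ and $\log S$ are $3L$-Lipschitz. Passing from the net to $\mathcal Q$ therefore costs only $O(\kappa/N)$.

For a matched sample, $\bar z=\beta=0$. For an i.i.d. sample, $zn_j$ has mean zero and variance at most $L/D$. Hence

$$|\bar z|\le C\sqrt{\ell/N},\qquad \beta\le C\sqrt{L\ell/(DN)}.$$

Standard tail bounds give

$$|\rho_\pm-\tfrac14|\le C\sqrt{\log(1/\delta)/m},\qquad \max_i\|\mathbf V_i^{(0)}\|\le Cc_0\sqrt{md\log(m/\delta)}.$$

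Also, $\mathbb P(|V^{(0)}_{i\pm}|<\zeta_0)\le\delta/(10m)$. With suitable constants, all these events hold together with probability at least $1-\delta$. Now (6) follows from (A2)–(A4), using

$$\frac{At_*^2}{LD}\le\frac{2LR^2}{A_0\Gamma^2}+4AU^2.\qquad∎$$

### C.2 Proof of Lemma B.2

**Noise.** The vector $\mathbf y_l$ and its Jacobian in $\mathbf w$ are sums of at most $L^2$ terms. Each term has at most $L+1$ gate factors in $[0,1]$ and at most four token factors. By (I3), noise changes either object by at most

$$CL^3(1+\|\mathbf w\|)\tau\le\tau_1:=CU^5\tau.$$

Put $\tau_2=CU^2\tau_1$. By (A3) and $t_*\le2U^2/\Gamma$,

$$U^3\tau_2\le\epsilon^2\zeta_0\Gamma,\qquad \bar t\,U\tau_2\le4\epsilon\zeta_0.\tag{14}$$

Since $\zeta_0\le\zeta$, we obtain $|F-F^0|\le100U\tau_1\le\zeta$.

All feature gates are at least $c/L$. If $|V_{ik}|>\tau_2$, noise therefore cannot change the activation of neuron $i$ on a token carrying $\mathbf o_k$. In that case,

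$$\Delta V_{ik}=\eta\operatorname{sgn}(v_i)\mathbf 1\{V_{ik}>0\}\,\hat{\mathbb E}[zM_k]+O(\eta\tau_1).\tag{15}$$

In all cases, $|\Delta V_{ik}|\le2\eta/L+\eta\tau_1$, since a feature occurs at most twice in a training sequence.

We have $\|\nabla_{\mathbf w}c_l\|\le L$, and an activation can change only if $|V_{ik}|\le\tau_2$. Hence

$$\|\nabla_{\mathbf w}F-\nabla_{\mathbf w}F^0\|\le CU\tau_1+L\tau_2\le CU\tau_2\le C\zeta g\min_k\sigma'(w_k).\tag{16}$$

The last step uses (14), $g\ge\Gamma/(4L)$ and $\sigma'(w_k)\ge c/L$. Components orthogonal to all features move only through noise. By (14), their total movement has norm at most one, for $\mathbf w$ and for each $\mathbf V_i$.

**Readout.** Equation (3) gives

$$G_+=\frac{\sigma_+}L\Big(2\bar z+q_+\hat{\mathbb E}\big[\mathbf 1\{z=1\}q_-^r\Pi-\mathbf 1\{z=-1\}q_-^{r'}\Pi'\big]\Big),$$

and the symmetric formula holds for $G_-$. Lemma B.1 yields $G_\pm=g[Q(\sigma_\pm,\sigma_\mp)+O(\nu_*)]$. The same estimate holds for the derivatives in $\sigma_\pm$, because it holds for each polynomial coefficient. This proves (8).

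On the range (I1), $Q\in[\frac19,\frac13]$. Thus $G_\pm>0$, and the stated bounds on $\Delta u$ and $\alpha$ follow. The identity $2\sum u\,\Delta u=u_n^2-\sum(\Delta u)^2$ gives (11).

Consider the coordinate $V_{i+}$. By (14), both $\tau_2$ and the accumulated noise are below $\zeta_0/4$. There are three cases.

- A lucky neuron stays active, and $V_{i+}=u_+/\rho_++O(\zeta)$.
- A neuron with $v_i>0$ and $V_{i+}^{(0)}<0$ stays inactive, with $|V_{i+}|\le C\zeta$.
- If $v_i<0$, the main term in (15) is zero or points toward zero. The barrier principle gives $|V_{i+}|\le C\zeta$.

Thus $\psi_+=u_++O(\zeta)$, and symmetrically $\psi_-=-u_-+O(\zeta)$.

For a filler, $|\hat{\mathbb E}[zM_j]|\le\beta/L$. The barrier principle gives $|V_{ij}|\le C\zeta+\bar t\beta/L\le C\epsilon^3/\sqrt A$, which bounds $\psi_j$. Since $u\le10U$ and $D\le U^2$, these coordinate bounds imply $\|\mathbf V_i\|\le100U$.

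**Gate.** Differentiate

$$\hat{\mathbb E}[zF^0]=\psi_+G_+-\psi_-G_-+\frac1L\sum_j\psi_j\sigma_j\hat{\mathbb E}[zn_j].$$

The derivatives in $w_\pm$, together with (16), give (9). For a filler, use

$$\partial_{w_j}\Pi=-\sigma_j\mathbf 1\{j\in I\}\Pi,\qquad \mathbb E[\mathbf 1\{j\in I\}\Pi\mid\text{layout}]=\frac aD\,q_jP^{(j)}_{a-1},$$

and the corresponding identities for $\Pi'$. Lemma B.1 and (16) give the update in (10) with

$$|e_j|\le C(\nu\alpha+\zeta\eta g+\eta|\psi_j|\beta/L).$$

We have $\sum\alpha\le CU^2$, $\ \sum\eta g\le CU$ and $\eta(t+1)\le\bar t$. The bound on the total error now follows from (6). ∎

### C.3 Proof of Lemma B.3

Up to a polynomial with coefficients $O(\epsilon^3)$, the function $\Psi$ equals

$$\Psi_0(s,s',\omega)=(1+\omega)(1-2s)(1-ps')-(1-\omega)\,ps'(1-s').$$

**Range of the gates.** On the diagonal,

$$\Psi_0(s,s,0)=(1-p)(1-2s)+p(1-s)(1-3s).$$

This is at least $\epsilon$ on $[\frac13-\epsilon,\frac13-\frac\epsilon2]$ and at most $-\epsilon$ on $[\frac12+\frac\epsilon2,\frac12+\epsilon]$. The asymmetries and the term $O(\nu_*\alpha)$ in (9) change this drift by $O(\epsilon^2)$, so its sign is preserved. Each step is $O(\epsilon^3)$, and the remaining errors sum to $O(\zeta U)=O(\epsilon^3)$. The barrier principle gives the range in (I1).

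**Asymmetry.** Let $s$ be the point of $[\frac13,\frac12]$ nearest to $\sigma_+$, and put $K=1-2s+ps^2$. Expansion gives

$$\Psi_0(\sigma_+,\sigma_-,\omega)-\Psi_0(\sigma_-,\sigma_+,-\omega)=-(\sigma_+-\sigma_-)[2-2p+p(\sigma_++\sigma_-)]+(2K+O(\epsilon))\,\omega.$$

Also, $\sigma_+-\sigma_-=(s^2(1-s)^2+O(\epsilon))\theta$.

By Taylor's theorem, $h(w+\alpha\sigma'(w)\Psi)=h(w)+\alpha\Psi+\alpha^2\mathcal R$, where $\mathcal R(s,s',\omega)$ has bounded first derivatives on the range (I1). The remainder is the same function for both gates. Together with $\Psi-\Psi_0$, it therefore contributes only $O(\epsilon^3)\alpha(|\theta|+|\omega|)$ to $\Delta\theta$. Subtracting the two updates in (9) gives

$$\theta_{t+1}=(1-\gamma_t)\theta_t+\gamma_t(\chi_1+O(\epsilon))\omega_t+O\big(\nu_*\eta g_t(1+u_t)\big),\tag{17}$$

where $\gamma_t\asymp\alpha_t$, $\ \gamma_t\in[0,1]$, and

$$\chi_1=\frac K{(1-p+ps)\,s^2(1-s)^2}.$$

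On the diagonal, $\partial_1Q-\partial_2Q=K+O(\epsilon)$. With $\pi_t=\Delta u_t/u_{t+1}\in(0,1]$, equation (8) therefore gives

$$\omega_{t+1}=(1-\pi_t)\omega_t+\pi_t\big[(\chi_2+O(\epsilon))\theta_t+O(\nu_*)\big],\qquad \chi_2=\frac{Ks(1-s)}{2(1-ps)}.\tag{18}$$

Both gains are nonnegative and increasing in $p$, and $\chi_1$ decreases in $s$. Evaluating at $s=1/3$ gives $\chi_1\le27$, and $\chi_1<12$ if $p\le1/2$. Also, $\chi_2\le s(1-s)^2/2\le2/27$.

Put $\chi_*=12$ if $\Lambda=1$ and $\chi_*=27$ otherwise. Let $\bar\omega_t=\max_{t'\le t}|\omega_{t'}|$, and unroll (17). By (11), the total weight on past values of $\omega$ is at most $\min\{1,Cu_t^2\}$. The errors from iterations with $u\le1$ sum to $O(\nu_*)$. Later errors are $O(\nu_*\gamma_{t'})$, so after damping they also total $O(\nu_*)$. Thus

$$|\theta_t|\le\min\{\chi_*+O(\epsilon),\ Cu_t^2\}\,\bar\omega_t+C\nu_*.\tag{19}$$

Substitution into (18) yields

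$$|\omega_{t+1}|\le(1-\pi_t)\bar\omega_t+\pi_t(\hat\chi_t\bar\omega_t+C\nu_*).$$

Here $\hat\chi_t\le9/4$ always. Moreover, $\hat\chi_t\le0.9$ if $\Lambda=1$ or $u_t\le c$.

While $\hat\chi_t\le0.9$, induction gives $\bar\omega\le10C\nu_*$. In any other step, $\bar\omega+C\nu_*$ grows by a factor at most

$$1+\tfrac54\pi_t\le(1-\pi_t)^{-5/4}=(u_{t+1}/u_t)^{5/4}.$$

Such steps have $u_t>c$, so the product of these factors is at most $CU^{5/4}$. In both cases, (19) and (6) give $|\theta|+|\omega|\le C\Lambda\nu_*\le C\epsilon^3\le\epsilon^2$ through iteration $t+1$. ∎

### C.4 Proof of Lemma B.4

For $w=h^{-1}(-\mu)$, define $\mathcal T(\mu,\lambda)=-h(w-\lambda\sigma'(w))$. By (10), the next value of $\mu_j$ is $\mathcal T(\mu_j,\lambda_j+e_j)$. We have $\mathcal T(\mu,0)=\mu$, and for $|\lambda|\le1$,

$$\partial_\lambda\mathcal T=\frac{\sigma'(w)}{\sigma'(w-\lambda\sigma'(w))}\in[\tfrac12,2],\qquad \partial_\mu\mathcal T=\frac{\sigma'(w)-\lambda\sigma'(w)\sigma''(w)}{\sigma'(w-\lambda\sigma'(w))}=1+O(\lambda^2\sigma'(w)^2).\tag{20}$$

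These estimates use $|\sigma''|,|\sigma'''|\le\sigma'$. In the second ratio, the numerator is the first-order Taylor expansion of the denominator.

Since $\sigma_j\asymp1-q$, (5) gives $(\sigma_jB)^iq^B\le Cq^{B/2}\le CS$ for $i=1,2$. Hence (7) implies

$$|\lambda_j|\le C\eta H,\qquad \lambda_j\le C\alpha A/D,\qquad |\lambda_j|\sigma_j\le C\alpha A/D.\tag{21}$$

**The filler gates stay together.** Conditioning on whether a subset contains the other index gives

$$P_n^{(j)}-P_n^{(k)}=\frac n{D-1}(q_k-q_j)P^{(jk)}_{n-1}.$$

Therefore

$$\lambda_j-\lambda_k=\frac{\eta(q_k-q_j)}{2LD(D-1)}\,\mathbb E\big[\Phi_r\,a(a-1)P^{(jk)}_{a-2}-\Phi_{r'}\,b(b-1)P^{(jk)}_{b-2}\big],$$

where the first term is zero if $a=1$. By (4), this equals $(-k_1+k_2)(\mu_j-\mu_k)$, with

$$0\le k_1\le\frac{C\eta HA^2}{D^2}\le\frac14,\qquad 0\le k_2\le\frac{C\eta u}{LD^2}(\sigma_jB)^2q^B\le\frac{C\alpha}{D^2}.$$

The term $k_1$ is contracting. By (20) and (21),

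$$|\mu_j-\mu_k|_{t+1}\le\Big(1+\frac{C\alpha^2A^2}{D^2}+\frac{C\alpha}{D^2}\Big)|\mu_j-\mu_k|_t+4\max_i|e_i|.$$

We have $\alpha A^2\le1$ by (6), and $\sum\alpha\le CU^2\le CD^2$ by (11) and (A1). The product of the multipliers is thus bounded by an absolute constant. By (10), $|\mu_j-\mu_k|\le C\epsilon^3/A\le\epsilon/A$.

**The memory stays below $\epsilon^2B$.** Suppose $\mu_j\ge\epsilon^2B/2$. By (I2) and (4), every filler gate is at most $C/(\epsilon^2B)$. Since $b\le2B$, we have $P^{(j)}_{b-1}\ge e^{-C/\epsilon^2}$. Then (A1) gives

$$\lambda_j\le\frac{\eta u}{LD}\big(CA-cBe^{-C/\epsilon^2}\big)\le0.$$

The barrier principle, with (10), (20) and (21), gives $\mu_j\le\epsilon^2B$.

**The memory grows past $A$.** Suppose $\mu_j\le A/\epsilon$. Then $1-q\ge c\epsilon/A$, and (A1) implies

$$Bq^{B/2}\le A_0R\,\frac BA\,e^{-c\epsilon B/A}\le\epsilon A_0.$$

By (5), the first term in the expectation in (7) has mean at least $cuA_0S$. The second has mean at most $CuBq^B\le C\epsilon uA_0S$. Thus $\lambda_j\ge c\alpha A_0/D$.

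If $\mu_j\le A/\epsilon$ at all earlier iterations, summing with (10), (11) and (20) gives $\mu_j\ge cA_0u^2/D-C\epsilon^3/A$. Otherwise, start from the last iteration with $\mu_j>A/\epsilon$. The next step and all later errors together reduce $\mu_j$ by less than one, so $\mu_j\ge A/(2\epsilon)$.

This proves the lower bound in (12), and with it $\mu_j\ge-\epsilon/A$. Summing $\lambda_j\le C\alpha A/D$ proves the upper bound in (12). ∎
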